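\documentclass[preprint,3p]{elsarticle}
\usepackage{amssymb,amsmath,mathtools}
\usepackage{hyperref}

\newcommand*{\qedw}{\hfill\ensuremath{\square}}
\newcommand*{\qedb}{\hfill\ensuremath{\blacksquare}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}_{\mu_0,\ell}}
\newcommand{\T}{T_{\mu_0,\ell}}
\newcommand{\kt}{k_{\mathrm{t}}}
\newcommand{\kr}{k_{\mathrm{r}}}
\newcommand{\ua}{\underline{\alpha}}

\newdefinition{theorem}{Theorem}
\newdefinition{proposition}{Proposition}
\newdefinition{corollary}{Corollary}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}
\newproof{proofThm}{Proof of Theorem \ref{thm:main}}
\newproof{proofCor}{Proof of Corollary \ref{cor:OP}}
\newproof{proofProp}{Proof of Proposition \ref{prop:sharp}}

\journal{~}

\begin{document}

\begin{frontmatter}

\title{Prescribed-Time and Hyperexponential Bounds for Switched Concurrent Learning: An Integrating Factor Approach}
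\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Ochoa and Poveda on concurrent learning with dynamic gains and switching, partially corrupted datasets. The activation timer of the switching automaton and the integral of the gain together form an integrating factor for the norm of the estimation error. One integration in the original time variable then bounds the error, for all gains and all types of datasets at once. No change of time scale, auxiliary hybrid system, or hybrid stability theorem is needed. The argument gives explicit constants under a weaker activation-time condition, whose threshold cannot be lowered in general. The example showing this also shows that a gain factor, present in the original proof but missing from the original statement, is necessary. We evaluate the new condition on the original numerical example.
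\end{abstract}

\end{frontmatter}

\section{Introduction}

Concurrent learning (CL) estimates an unknown parameter from a combination of live and stored measurements, so that a rank condition on the stored data can take the place of persistence of excitation \cite{CJ}. Ochoa and Poveda \cite{OP} proposed a CL algorithm whose update is multiplied by a growing gain and which switches among several datasets, some of them uninformative or corrupted. Their main result \cite[Thm.~1]{OP} is an input-to-state stability (ISS) bound on the estimation error. Its transient term decays hyperexponentially (HE) or vanishes at a prescribed time (PT), according to the choice of gain.\smallbreak

The proof in \cite{OP} has several layers. The closed loop is embedded in a surrogate hybrid system with inputs, a target system is defined on a dilated time scale, and the maximal solutions of the two are put in bijection \cite[Lemmas 3 and 4]{OP}. A quadratic Lyapunov function for the target system is estimated on each of the three classes of datasets. An external hybrid ISS lemma turns these estimates into a bound on trajectories, which is finally carried back to the original time scale.\smallbreak

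In this paper, we replace this construction by the integration of a scalar inequality along the given solution. Two observations make this possible. First, the flow rule of the activation timer $\rho_a$ bounds the contraction rate of the error from below by an \emph{exact derivative}, that of $\lambda\int_0^t\mu+c\rho_a$, where $\mu$ is the gain and $\lambda,c>0$ are constants. This lower bound does not involve the active dataset. Second, the disturbances carry the same factor $\mu$, so their contribution integrates in closed form however fast $\mu$ grows. The only tools are the Cauchy--Schwarz inequality and the fundamental theorem of calculus.\smallbreak

Our main result, Theorem \ref{thm:main}, has the full conclusion of \cite[Thm.~1]{OP}, including the decay in the number of jumps and the uniformity over the family of gains. One point about the hypothesis needs care. The activation-time condition of \cite{OP} contains a constant that is defined with the data weight $\kr$ in the proof, and without it in the statement. Our hypothesis is weaker than the version in the proof for every $\kr>0$, and weaker than the version in the statement for $\kr\le1$. For each $\kr>1$ the latter version admits counterexamples; see Remark \ref{rem:printed}.\smallbreak

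Section 2 fixes the notation. Section 3 recalls the algorithm and states the results, which are proved in Section 4. Section 5 revisits the example of \cite{OP}, and Section 6 concludes.\smallbreak

\emph{Related Work:} The algorithm, the automaton, and the form of the bound are due to \cite{OP}, which contains the only earlier proof of the full theorem that we know of. Its time-dilation method follows the treatment of PT switching systems in \cite{OEP}. The separate ingredients of our argument are known. An exponential weight in $\rho_a$ is already part of the Lyapunov function of \cite{OP}, and timers of this kind appear earlier in \cite{YL,PT}. The balance between the activation times of stable and unstable modes is studied in \cite{ZHYM,ML}, and the count of jumps by a dwell-time timer is that of \cite[Ex.~2.15]{GST}. Differentiating the norm of a solution is the classical logarithmic-norm technique \cite{Coppel}; see \cite{Zhou} for ISS estimates with sign-indefinite rates. Differential inequalities with a blow-up gain were integrated in the original time, for systems without switching, in \cite{SWHK}. Our contribution is to combine these ideas into one integrating factor that does the work of the whole construction above. None of the cited results is invoked in the proofs.

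\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\mathbb{I}_{\mathcal{O}}$ for the indicator function of a set $\mathcal{O}$. A maximum over the empty set is zero.\medbreak

\emph{Hybrid Dynamical Systems:} Solutions are understood as in \cite[Ch.~2]{GST}. A solution $z$ is indexed by the flow time $t$ and the number of jumps $j$. If $(t,j)\in\operatorname{dom}(z)$, then the part of the domain leading to $(t,j)$ consists of the sets $[t_i,t_{i+1}]\times\{i\}$, $0\le i\le j$, for some $0=t_0\le\dots\le t_{j+1}=t$. On each of these intervals $z$ is absolutely continuous and obeys the flow rule almost everywhere, and consecutive intervals are linked by the jump rule. If a real quantity $f$ is absolutely continuous on these intervals and \emph{unchanged by jumps}, then summing over the intervals gives
\begin{equation}\label{eq:FTC}
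f(t,j)=f(0,0)+\int_0^t\dot f\,d\nu .
\end{equation}

\emph{Dynamic Gains:} Fix $\Upsilon>0$. For $\ell\in[1,\infty]$, the gain starts at $\mu_0\ge1$ and evolves by
\begin{equation}\label{eq:gain}
\dot\mu=\frac{\mu}{\Upsilon}\quad(\ell=1),\qquad
\dot\mu=\frac{p}{\Upsilon}\,\mu^{1+1/p}\quad(\ell>1),
\end{equation}
where $p\coloneqq\ell/(\ell-1)$, and $p\coloneqq1$ if $\ell=\infty$. It exists on $[0,\T)$. For $\ell=1$ we have $\T=\infty$ and $\mu(t)=\mu_0e^{t/\Upsilon}$. For $\ell>1$ we have $\T=\Upsilon\mu_0^{-1/p}$ and $\mu(t)=(\Upsilon/(\T-t))^{p}$. Written in terms of $\mu$, the functions that measure decay in \cite[Eq.~(6)]{OP} are
\begin{equation*}
\D(t)=\begin{cases}
\mu(t)-\mu_0,&\ell=1,\\
(\ell-1)\Upsilon\big(\mu(t)^{1/\ell}-\mu_0^{1/\ell}\big),&1<\ell<\infty,\\
\Upsilon\ln(\mu(t)/\mu_0),&\ell=\infty.
\end{cases}
\end{equation*}
They vanish at $t=0$ and tend to infinity as $t\to\T$. By \eqref{eq:gain}, the derivative of $\D$ is $\mu/\Upsilon$ if $\ell=1$, and $\mu$ otherwise. Hence, for every $\ell$,
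\begin{equation}\label{eq:s}
\D(t)\le m\,s(t),\qquad\text{where}\quad s(t)\coloneqq\int_0^t\mu(\nu)\,d\nu,\quad m\coloneqq\max\{1,1/\Upsilon\}.
\end{equation}

\section{Concurrent Learning with Dynamic Gains and Switching Datasets}

We first recall the model of \cite[Sec.~3]{OP}.

\subsection{The Estimation Problem}

The unknown parameter $\theta^\star\in\mathbb{R}^n$ is observed through $\psi(t)=\phi(t)^\top\theta^\star+d(t)$. The regressor $\phi$ is continuous with $|\phi|\le\bar\phi$ for some $\bar\phi>0$, and the disturbance $d$ is measurable. The algorithm draws on datasets $(\Phi_q,\Psi_q)\in\mathbb{R}^{n\times n}\times\mathbb{R}^n$, indexed by a finite set $\Q=\Q_s\cup\Q_i\cup\Q_c$, where $\Q_s$ is disjoint from $\Q_u\coloneqq\Q_i\cup\Q_c$.

\begin{definition}(Classes of Datasets)\label{def:data}
For $q\in\Q_s\cup\Q_i$, the dataset is formed from at most $\bar k$ samples, taken at times $t_{q,k}$:
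\begin{equation}\label{eq:data}
\Phi_q=\sum_k\phi(t_{q,k})\phi(t_{q,k})^\top,\qquad \Psi_q=\sum_k\phi(t_{q,k})\psi(t_{q,k}).
\end{equation}
It is \emph{sufficiently rich} ($q\in\Q_s$) if $\Phi_q\succeq\alpha_qI$ with $\alpha_q>0$, and \emph{insufficiently rich} ($q\in\Q_i$) otherwise. For $q\in\Q_c$, the dataset is \emph{corrupted}, and we allow any pair $(\Phi_q,\Psi_q)$.\qedw
\end{definition}

Let $d_r$ be the vector of all recorded disturbances $d(t_{q,k})$ with $q\in\Q_s\cup\Q_i$, and set
\begin{equation*}
\ua\coloneqq\min_{q\in\Q_s}\alpha_q,\qquad
M\coloneqq\max_{q\in\Q_c}\|\Phi_q\|,\qquad
\varepsilon_c\coloneqq\max_{q\in\Q_c}|\Phi_q\theta^\star-\Psi_q|.
\end{equation*}
Let $\beta$ be the least nonnegative number such that $v^\top\Phi_qv\ge-\beta|v|^2$ for all $q\in\Q_c$ and $v\in\mathbb{R}^n$. Then $\beta\le M$. Since the matrices in \eqref{eq:data} are positive semidefinite,
\begin{equation}\label{eq:form}
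v^\top\Phi_qv\ge\big(\ua-(\ua+\beta)\mathbb{I}_{\Q_u}(q)\big)|v|^2\qquad\text{for all }q\in\Q,~v\in\mathbb{R}^n.
\end{equation}
Given weights $\kt,\kr>0$, the estimate $\theta$ and the clock $\tau\ge0$ flow according to
\begin{equation}\label{eq:theta}
\dot\theta=-\mu\Big(\kt\phi(\tau)\big(\phi(\tau)^\top\theta-\psi(\tau)\big)+\kr(\Phi_q\theta-\Psi_q)\Big),\qquad\dot\tau=1.
\end{equation}

\subsection{The Data-Querying Automaton}

The active index $q$ is governed by two timers, with parameters $\tau_d>0$, $\tau_a>1$, $N_0\ge1$, and $T_0>0$. At all times,
\begin{subequations}\label{eq:automaton}
\begin{equation}\label{eq:ranges}
(q,\rho_d,\rho_a)\in\Q\times[0,N_0]\times[0,T_0].
\end{equation}
During flows,
\begin{equation}\label{eq:timers}
\dot q=0,\qquad\dot\rho_d\in\mu\left[0,\tfrac1{\tau_d}\right],\qquad
\dot\rho_a\in\mu\left(\left[0,\tfrac1{\tau_a}\right]-\mathbb{I}_{\Q_u}(q)\right).
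\end{equation}
A jump may occur when $\rho_d\ge1$, and its effect is
\begin{equation}\label{eq:jumps}
q^+\in\Q\setminus\{q\},\qquad\rho_d^+=\rho_d-1,\qquad(\theta,\rho_a,\tau,\mu)^+=(\theta,\rho_a,\tau,\mu).
\end{equation}
\end{subequations}

\subsection{Closed-Loop System and Main Result}

Equations \eqref{eq:gain}, \eqref{eq:theta}, and \eqref{eq:automaton} form the closed-loop system \cite[Eq.~(20)]{OP}, with state $z=(\theta,q,\rho_d,\rho_a,\tau,\mu)$. Jumps affect neither $\tau$ nor $\mu$. Thus every $(t,j)\in\operatorname{dom}(z)$ satisfies $t<\T$, $\mu(t,j)=\mu(t)$, and $\tau(t,j)=\tau_0+t$, where $\tau_0\coloneqq\tau(0,0)$. We write
\begin{equation*}
\vartheta\coloneqq\theta-\theta^\star,\qquad\vartheta_0\coloneqq\vartheta(0,0),\qquad|d|_t\coloneqq\sup_{0\le\nu\le t}|d(\tau_0+\nu)|.
\end{equation*}
For a clock started at zero, $|d|_t$ is the supremum of $|d|$ over $[0,t]$, as in \cite{OP}.

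\begin{theorem}\label{thm:main}
Suppose that:
\begin{enumerate}[(a)]
\item $\Q_s\neq\emptyset$;
\item $\tau_d>0$ and $\tau_a>1+\beta/\ua$.
\end{enumerate}
Define the positive constants
\begin{equation*}
c\coloneqq\kr(\ua+\beta),\qquad\lambda\coloneqq\kr\ua-\frac{c}{\tau_a},\qquad
\kappa_2\coloneqq\frac{\lambda}{m+1/\tau_d},\qquad\kappa_1\coloneqq e^{cT_0+\kappa_2N_0}.
\end{equation*}
Then, for every $\ell\in[1,\infty]$, every solution $z$ of the closed-loop system, and every $(t,j)\in\operatorname{dom}(z)$,
\begin{equation}\label{eq:bound}
|\theta(t,j)-\theta^\star|\le\kappa_1e^{-\kappa_2\D(t)}e^{-\kappa_2j}|\vartheta_0|
+\frac{e^{cT_0}}{\lambda}\Big(\kt\bar\phi\,|d|_t+\kr\bar\phi\sqrt{\bar k}\,|d_r|+\kr\varepsilon_c\Big).
\end{equation}
\qedw
\end{theorem}

Inequality \eqref{eq:bound} is the bound of \cite[Thm.~1]{OP}, with linear functions $\gamma_1,\gamma_2,\gamma_3$ of $|d|_t$, $|d_r|$, and $\varepsilon_c$. Its constants depend neither on $\ell$ nor on the initial state, including $\mu_0$. The next statement restates the result under the hypotheses of \cite{OP}.

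\begin{corollary}\label{cor:OP}
Suppose that $\Q_s\ne\emptyset$, $\tau_d>0$, and $\tau_a>1+\varpi/(\kr\ua)$. Then \eqref{eq:bound} holds in each of the following cases:
\begin{enumerate}[(i)]
\item $\varpi=1+\kr M$, as in the proof of \cite[Thm.~1]{OP}, and $\kr>0$ is arbitrary;
\item $\varpi=1+M$, as in the statement of \cite[Thm.~1]{OP}, and $\kr\beta\le1+M$. This last inequality is automatic if $\kr\le1$ or $\Q_c=\emptyset$.\qedw
\end{enumerate}
\end{corollary}

The threshold in condition (b) is the lowest one that works for all $\tau_d>0$.

\begin{proposition}(Sharpness)\label{prop:sharp}
Let $\ua,\beta>0$, $1<\tau_a\le1+\beta/\ua$, and $0<\tau_d\le T_0\min\{1,\tau_a-1\}$, with the other parameters of the algorithm arbitrary. There is a scalar estimation problem with these values of $\ua$ and $\beta$, and with $M=\beta$, $d\equiv0$, and $\varepsilon_c=0$, that has a solution whose flow times cover $[0,\T)$ and whose error does not tend to zero as $t\to\T$. If $\tau_a<1+\beta/\ua$, this error is unbounded.\qedw
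\end{proposition}

\begin{remark}(On the Two Definitions of $\varpi$)\label{rem:printed}
Given $\kr>1$, take $\beta=M>1/(\kr-1)$. Then $1+(1+M)/(\kr\ua)<1+\beta/\ua$. Any $\tau_a$ strictly between these two numbers meets the condition printed in \cite[Thm.~1]{OP}, yet Proposition \ref{prop:sharp} gives an unbounded error without any disturbance. One instance is $\ua=M=1$, $\kr=4$, $\tau_a=7/4$. The theorem must therefore be read with the $\varpi$ of its own proof, which is case (i) above. More precisely, given values of $(\kr,\ua,M,\tau_a)$, a bound of the form \eqref{eq:bound} holds for all systems with those values if and only if $\tau_a>1+M/\ua$, and Theorem \ref{thm:main} covers all such values.\qedw
\end{remark}

\begin{remark}(On HE and PT Convergence)
For $\ell=1$, the first term of \eqref{eq:bound} decays doubly exponentially in $t$. For $\ell>1$, it vanishes as $t$ approaches the finite time $\T$, which does not depend on the data or on $\vartheta_0$. These limits concern solutions whose flow times cover $[0,\T)$. Other solutions can stop earlier, since the automaton can neither flow nor jump when $q\in\Q_u$, $\rho_a=0$, and $\rho_d<1$. The bound applies to them too, because its proof uses neither maximality nor completeness.\qedw
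\end{remark}

\section{Analysis}

\begin{proofThm}
Condition (b) is equivalent to $\lambda>0$. Fix a solution and a point $(t,j)$ of its domain. Denote by $\bar w$ the sum in parentheses in \eqref{eq:bound}, which we may assume to be finite. By \eqref{eq:theta}, during flows,
\begin{equation}\label{eq:error}
\dot\vartheta=-\mu\big(\kt\phi(\tau)\phi(\tau)^\top+\kr\Phi_q\big)\vartheta+\mu w,\qquad
w\coloneqq\kt\phi(\tau)d(\tau)+\kr(\Psi_q-\Phi_q\theta^\star).
\end{equation}
The vector $\Psi_q-\Phi_q\theta^\star$ has norm at most $\varepsilon_c$ if $q\in\Q_c$. Otherwise it equals $\sum_k\phi(t_{q,k})d(t_{q,k})$ by \eqref{eq:data}, and has norm at most $\bar\phi\sqrt{\bar k}\,|d_r|$. Hence $|w|\le\bar w$ up to $(t,j)$.

By \eqref{eq:timers}, $-\mu\mathbb{I}_{\Q_u}(q)\ge\dot\rho_a-\mu/\tau_a$ almost everywhere. Inserting this in \eqref{eq:form} eliminates the mode:
\begin{equation*}
\mu\kr\,\vartheta^\top\Phi_q\vartheta\ge\mu\big(\kr\ua-c\,\mathbb{I}_{\Q_u}(q)\big)|\vartheta|^2\ge(\lambda\mu+c\dot\rho_a)|\vartheta|^2.
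\end{equation*}
The function $|\vartheta|$ is absolutely continuous on each flow interval, and almost everywhere it satisfies
\begin{equation}\label{eq:key}
\tfrac{d}{dt}|\vartheta|\le-(\lambda\mu+c\dot\rho_a)|\vartheta|+\mu\bar w.
\end{equation}
Indeed, where $\vartheta\neq0$, take the inner product of \eqref{eq:error} with $\vartheta/|\vartheta|$ and use $\phi\phi^\top\succeq0$. Where $\vartheta=0$, the function $|\vartheta|$ is at a minimum, so its derivative is zero if it exists.

Since $\dot s=\mu$ and $\rho_a\le T_0$, inequality \eqref{eq:key} gives
\begin{equation*}
\tfrac{d}{dt}\big(e^{\lambda s+c\rho_a}|\vartheta|\big)\le e^{cT_0}\,\bar w\,\mu e^{\lambda s}=\frac{e^{cT_0}\bar w}{\lambda}\,\tfrac{d}{dt}e^{\lambda s}.
\end{equation*}
The quantity $e^{\lambda s+c\rho_a}|\vartheta|$ is unchanged by jumps. Integrating by \eqref{eq:FTC}, and using $0\le\rho_a\le T_0$ at the two endpoints, we get
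\begin{equation}\label{eq:flowbound}
|\vartheta(t,j)|\le e^{cT_0}\Big(e^{-\lambda s(t)}|\vartheta_0|+\frac{\bar w}{\lambda}\Big).
\end{equation}

The quantity $j+\rho_d$ is also unchanged by jumps. It starts at or below $N_0$ and grows at rate at most $\mu/\tau_d$, so $j\le N_0+s(t)/\tau_d$. Together with \eqref{eq:s}, this yields
\begin{equation*}
\kappa_2\big(\D(t)+j\big)\le\kappa_2(m+1/\tau_d)\,s(t)+\kappa_2N_0=\lambda s(t)+\kappa_2N_0.
\end{equation*}
Substituting this lower bound for $\lambda s(t)$ in \eqref{eq:flowbound} proves \eqref{eq:bound}.\qedb
\end{proofThm}

\begin{remark}
The derivation of \eqref{eq:flowbound} uses neither the timer $\rho_d$ nor the gain equation \eqref{eq:gain}. It is valid for any locally integrable gain $\mu\ge0$, such as a saturated one. The dwell-time constraint serves only to produce the factor $e^{-\kappa_2j}$.\qedw
\end{remark}

The two remaining proofs concern the comparison of hypotheses and play no part in Theorem \ref{thm:main}.

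\begin{proofCor}
In both cases $\varpi\ge\kr\beta$, where in case (i) we use $\beta\le M$. Hence $\tau_a>1+\beta/\ua$, and Theorem \ref{thm:main} applies.\qedb
\end{proofCor}

\begin{proofProp}
Take $n=1$, $\theta^\star=0$, $d\equiv0$, and $\phi(t)=\sqrt{\ua}\max\{0,1-t/t_*\}$ for some $t_*\in(0,\T)$. One sample at time zero gives the sufficiently rich dataset $(\Phi_1,\Psi_1)=(\ua,0)$. Let the only other dataset be the corrupted one $(\Phi_2,\Psi_2)=(-\beta,0)$. Then $M=\beta$ and $\varepsilon_c=0$.

Start from $\theta=1$, $q=1$, and $\rho_d=\rho_a=\tau=0$, and repeat the following cycle: hold $q=1$ while $s$ increases by $(\tau_a-1)T_0$, then hold $q=2$ while $s$ increases by $T_0$. Since $s$ increases continuously from $0$ to $\infty$, the cycles exhaust $[0,\T)$. Choose $\dot\rho_a=\mu(1/\tau_a-\mathbb{I}_{\Q_u}(q))$, so that in each cycle $\rho_a$ rises from $0$ to $(1-1/\tau_a)T_0$ and returns to $0$. In a phase in which $s$ increases by $L$, choose $\dot\rho_d=\mu/L$, which is admissible because $L\ge\tau_d$. Then $\rho_d$ reaches $1$ at the end of the phase, and the jump resets it to $0$. Thus \eqref{eq:automaton} holds.

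Along this solution, $\dot\theta=-\mu(\kt\phi^2+\kr\Phi_q)\theta$, and $\int_0^t\mu\phi^2\,d\nu\le\ua\,s(t_*)$ for all $t<\T$. After $N$ cycles, therefore,
\begin{equation*}
\theta\ge e^{-\kt\ua\,s(t_*)}\exp\Big(N\kr T_0\big(\beta-(\tau_a-1)\ua\big)\Big).
\end{equation*}
The right-hand side is a positive constant if $\tau_a=1+\beta/\ua$, and it tends to infinity with $N$ if $\tau_a<1+\beta/\ua$.\qedb
\end{proofProp}

\section{Numerical Example}

We evaluate condition (b) on the data of \cite[Sec.~5]{OP}, where $\phi(t)=(1,\sin t,\sin^2t)$, $\kt=\kr=T_0=1$, $\Q_s=\{1,2\}$, $\Q_i=\{3\}$, and $\Q_c=\{4\}$. The sampling times and the corrupted matrix listed there give
\begin{equation*}
\Phi_1=\begin{pmatrix}3&0&2\\0&2&0\\2&0&2\end{pmatrix},\qquad
\Phi_2=\begin{pmatrix}3&0&1\\0&1&0\\1&0&0.5\end{pmatrix},\qquad
\Phi_4=\begin{pmatrix}0.6&0.3&0.4\\0.3&1&0.3\\0.7&0.5&0.4\end{pmatrix}.
\end{equation*}
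The least eigenvalues of $\Phi_1$ and $\Phi_2$ are $(5-\sqrt{17})/2$ and $(7-\sqrt{41})/4$, so $0.149<\ua<0.15$. The leading principal minors of $\frac12(\Phi_4+\Phi_4^\top)+0.08I$ are $0.68$, $0.6444$, and $0.005812$. This matrix is thus positive definite, and $\beta<0.08$. Consequently, Theorem \ref{thm:main} applies to every $\tau_a\ge1.54$.

In comparison, the quadratic form of $\Phi_4$ at $(1,1,1)/\sqrt3$ shows that $M\ge1.5$, so the condition of \cite{OP} requires $\tau_a>17.6$. The admissible share $1/\tau_a$ of gain-weighted time spent on uninformative or corrupted data thus rises from below $6\%$ to above $64\%$. For the values $\tau_a=25$, $\ell=\infty$, $\Upsilon=8$, and $\mu_0=1$ used in \cite{OP}, we have $c<0.23$ and $\lambda>0.139$. The transient term in \eqref{eq:flowbound} is then at most $1.26\,(1-t/8)^{1.1}|\vartheta_0|$ on $[0,8)$.

\section{Conclusions}

The HE and PT bounds of Ochoa and Poveda follow from integrating two quantities that jumps leave unchanged: $e^{\lambda s+c\rho_a}|\vartheta|$, which controls the error, and $j+\rho_d$, which controls the number of switches. The argument stays in the original time variable and leads to the activation-time threshold $1+\beta/\ua$, which is optimal when $\tau_d$ is unrestricted. We have not determined the best threshold for a fixed large $\tau_d$, where the dwell-time constraint further limits the use of corrupted data.

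\end{document}
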